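# A Note on the Best Determinant Bound in Subset Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Hoog and Mattheij showed that every real $m\times n$ matrix $\mathbf X$ of rank $n$ has $k$ rows forming a matrix $\mathbf A$ with $\det \mathbf A^T\mathbf A\ge\binom kn\binom mn^{-1}\det \mathbf X^T\mathbf X$. We determine how far this can be improved for tall matrices. Fix $0<\delta<1$, and let $n$ be large and $m\ge n^{3/2}$. For $(1+\delta)n\le k\le n/\delta$, the largest factor by which the right side can be multiplied is $\exp\Theta(\sqrt{n\log n})$. The lower estimate holds down to $k=n$, where it improves the Dvoretzky–Rogers determinant bound by a factor $\exp(c\sqrt{n\log n})$.

## 1. Introduction

In [8] de Hoog and Mattheij ask for $k$ rows of a matrix $\mathbf X\in\mathbf R^{m\times n}$ of rank $n$, where $n\le k\le m$, such that the matrix $\mathbf A$ they form is far from singular. Write $(k)_n=k!/(k-n)!$. Their Theorem 3, proved by greedy deletion, supplies a choice with

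$$\det \mathbf A^T\mathbf A\ \ge\ \frac{(k)_n}{(m)_n}\det \mathbf X^T\mathbf X. \tag{1}$$

To measure the room left in (1), put

$$\gamma_k(\mathbf X)=\frac{(m)_n}{(k)_n}\,\frac{\max_{\mathbf A}\det \mathbf A^T\mathbf A}{\det \mathbf X^T\mathbf X},\qquad \Gamma(m,n,k)=\inf_{\mathbf X}\gamma_k(\mathbf X)\ \ge 1 .$$

In regression, the rows of $\mathbf X$ are candidate experiments and the maximising $\mathbf A$ is a D-optimal design. Thus $\Gamma$ determines the best general guarantee for the volume of the confidence ellipsoid. We treat the case of a large pool of candidates and a budget proportional to the number of parameters.

By the Cauchy–Binet formula, the right side of (1) is the average of the left side over all choices. Averaging also gives the design guarantees of Singh and Xie [14] and the Frobenius norm bounds in [2, 10]. For $k=n$ and $m\to\infty$, (1) corresponds to the bound $n!/n^n$ of Dvoretzky and Rogers [3]. Pełczyński and Szarek [12] improved that bound by a factor tending to $e$, and gave examples limiting the method; see also [6, 7]. Zhang [16] has recently found sharp exponential rates for this problem. We know of no published improvement by an unbounded factor that holds for arbitrarily many rows.

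Here we prove that, for fixed $\delta$ and large $n$,

$$c\sqrt{n\log n}\ \le\ \log\Gamma(m,n,k)\ \le\ C\sqrt{n\log n}\qquad\text{if } m\ge n^{3/2},\quad (1+\delta)n\le k\le n/\delta. \tag{2}$$

The upper bound comes from a random matrix with repeated rows. The main work is the lower bound, which must hold for every matrix. It uses a relaxation of the kind found in [14], the optimality condition of Kiefer and Wolfowitz [9], random choices made in stages as in Erdős and Spencer [5], and martingale weights reminiscent of stochastic localization [4]. Section 2 contains the proofs, and section 3 compares the bounds.

## 2. Results

Throughout, $0<\delta<1$ is fixed, $c$ and $C$ denote positive constants depending only on $\delta$, and $n$ is sufficiently large in terms of $\delta$. Selecting first $s$ rows and then $k$ of those gives $\gamma_k(\mathbf X)\ge\gamma_s(\mathbf X)\Gamma(s,n,k)$. Hence, by (1),

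$$\gamma_k(\mathbf X)\ge\gamma_s(\mathbf X),\qquad \Gamma(m,n,k)\ge\Gamma(s,n,k)\qquad(k\le s\le m). \tag{3}$$

**Theorem 1.** For all $m\ge k\ge n$ we have $\log\Gamma(m,n,k)\le C\sqrt n\log n$. If $(1+\delta)n\le k\le n/\delta$, then $\log\Gamma(m,n,k)\le C\sqrt{n\log n}$.

*Proof:* Let $\mathbf X_0$ be a standard Gaussian matrix with $m_0=\lceil n^{3/2}\rceil$ rows, and let $\mathbf X$ consist of $q$ copies of $\mathbf X_0$, where $qm_0\ge m$. By (3) it suffices to bound $\gamma_k(\mathbf X)$. For integers $t\ge1$ we have $\|\chi^2_d\|_{L^t}\le de^{t/d}$. Since $\det\mathbf X_0^T\mathbf X_0$ is a product of independent $\chi^2$ variables, it exceeds $(m_0)_n/2$ with probability tending to one. Also $m_0^n/(m_0)_n\le e^{\sqrt n}$. On this event,

$$\gamma_k(\mathbf X)\le 2e^{\sqrt n}\max D/(k)_n, \tag{4}$$

where $D=\det\mathbf A^T\mathbf A$ ranges over the $m_0^k$ lists of $k$ rows of $\mathbf X_0$.

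Fix a list. Then $\mathbb ED=p\,(k)_n$, where $p$ is the probability that $n$ randomly chosen positions hold distinct rows. Cauchy–Binet and Minkowski's inequality give

$$\|D\|_{L^t}\le (en)^t\,p\,(k)_n. \tag{5}$$

Moreover $\mathbb E\max D\le m_0^{k/t}\max\|D\|_{L^t}$. Taking $t=\lceil\sqrt n\rceil$ proves the first claim for $k=n$, and (3) extends it to all $k$.

For the second claim take $t=\lceil\sqrt{n\log n}\rceil$. It suffices to show that $\|D\|_{L^t}\le e^{2t/\delta}(k)_n$. Let $s$ be the number of rows that occur exactly once in the list.

If $k-s>\delta n/2$, the list contains at least $\delta n/6$ disjoint pairs of equal rows. Choose positions independently with probability $n/k$, and condition on choosing $n$ of them. This gives $p\le(k+1)(1-\delta^2)^{\delta n/6}$, so (5) suffices.

If $k-s\le\delta n/2$, group the Cauchy–Binet terms by the set $T$ of repeated rows they use. Each group is a multiple of a product of $n$ independent $\chi^2$ variables, with degrees $n,\dots,n-|T|+1$ and $s,\dots,s-n+|T|+1$. All these degrees are at least $\delta n/2$, and Minkowski's inequality gives the required bound. #

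We turn to the lower bound. Let $n\le k\le n/\delta$. By (3) we may take $m=\lceil n^{3/2}\rceil$. Fix $\mathbf X$, whose rows we distinguish by their indices, and put

$$L=\log\gamma_k(\mathbf X)+2\sqrt n,\qquad \lambda=10L/n,\qquad b=\delta/3 .$$

We may assume that $L\le\sqrt{n\log n}$, so that $\lambda=n^{-1/2+o(1)}$.

A *state* consists of a list of rows $x_i$ with weights $o_i\ge0$, repeats being allowed, and a measure $\mu$ on the rows with total mass $|\mu|$. Define

$$M=\sum_i o_ix_ix_i^T+\int xx^Td\mu,\qquad \Phi=\log\det M-\sum_i\log(1+o_i)-|\mu|,$$

and write $H=M^{-1}$ and $\ell(x)=x^THx$. The *load* of a row is its $\mu$-mass plus all its weights. A state is *admissible* if no load exceeds $b$. Let $\Phi_0$ be the value of $\Phi$ for the empty list and the uniform measure of mass $n$. The *deficit* of a state is $u=\Phi_0+L-\Phi$. It is unchanged by a linear change of coordinates in $\mathbf R^n$.

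The next lemma shows that deficits are nonnegative. We shall then construct a random admissible state whose expected deficit is at most $CL-c\sqrt{n\log n}$.

**Lemma 1.** Every admissible state has $u\ge0$.

*Proof:* Take $\mathbf X^T\mathbf X=I$, so that $e^{\Phi_0}=(n/em)^n$, and let $\zeta=1/(1+b)$. Every set $S$ of rows satisfies

$$\zeta^{|S|}\det\Big(b\sum_{x\in S}xx^T\Big)\le(1+1/b)\,\gamma_k(\mathbf X)\,\frac{n!}{(m)_n}. \tag{6}$$

For $|S|\ge k$ this follows from (3) and the identity $b^n\sum_s\zeta^s(s)_n=(1+1/b)\,n!$. For $|S|<k$, enlarge $S$ to $k$ rows and use $(bk)^n\le n!$.

Let $w_x$ be the loads, and put each $x$ in $S$ independently with probability $w_x(1+b)/(b(1+w_x))$. By Cauchy–Binet, the left side of (6) has mean $\det M/\prod_x(1+w_x)$, which is at least $e^\Phi$. Stirling's formula and $m^n/(m)_n\le e^{\sqrt n}$ finish the proof. #

We shall repeatedly use the following consequence of the series for the logarithm:

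$$\log\det(M+D)\ge\log\det M+\operatorname{tr}HD-(\tfrac12+\eta)\operatorname{tr}(HD)^2\quad\text{if }\|H^{1/2}DH^{1/2}\|\le\eta\le\tfrac12. \tag{7}$$

Among admissible states whose list is a set $S$ of rows of weight $b$, choose one maximising $\Phi-\lambda|S|$. Call it the *base state*. Let $\nu$ be its measure and $\Omega$ the support of $\nu$, and change coordinates so that its matrix is $I$. Comparison with the uniform state shows that it has $u\le L$ and $|S|\le n/10$.

Integrals are now with respect to $\nu$, and kernels act on $L^2(\nu)$. Powers of kernels are operator powers, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_2$ is the $L^2$ or Hilbert–Schmidt norm. Put

$$r(x,y)=x^Ty,\qquad W(x,y)=(x^Ty)^2,\qquad V=W^2,\qquad Jf=\int f(x)\,xx^T .$$

Then $\langle f,Wf\rangle=\|Jf\|_F^2$. We write $W_B$ for the restriction of $W$ to $B\times B$.

**Lemma 2.**

(a) Each $x\in\Omega$ has $|x|=1$ and $\nu(\{x\})\le C\lambda$. The matrix $\Sigma=J1$ satisfies $\Sigma\preceq I$ and $\|\Sigma\|_F^2\ge0.9n$.

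(b) For all $a\in\Omega$ and all $f$,
$$\langle f,W(a,\cdot)\rangle\le C\sqrt{\lambda\langle f,Wf\rangle}+C\lambda\|f\|_\infty .$$

(c) Call a pair $(a,x)$ *heavy* if $W(a,x)>C_1\lambda$, for a suitable constant $C_1$. For each $a\in\Omega$, the heavy partners of $a$ have measure at most $1$, and the integral of $W(a,\cdot)$ over them is at most $C\lambda$.

(d) For $B\subseteq\Omega$, let $\Pi$ be the spectral projection of $W_B$ for eigenvalues above $C_2\lambda$, for a suitable constant $C_2$. Then $(W_B\Pi)(x,x)\le C\lambda$ and $|\Pi(x,y)|\le C$.

*Proof:* (a) The derivative of $\Phi$ with respect to the mass at $x$ is $|x|^2-1$. So $|x|\ge1$ on $\Omega$, with equality unless the mass is $b$. Moving a row $a$ of mass $v$ into $S$ raises $\Phi$ by at least
$$\log(1+b-v)-\log(1+b)+v.$$
This is concave in $v$, zero at $0$ and positive at $b$, so it is at least $cv$. Maximality gives $v\le C\lambda<b$. Finally, $I-\Sigma$ is positive semidefinite and has rank at most $n/10$.

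(b) After this move, $\ell(x)=1-b'W(a,x)$ with $b'\ge c$. Multiply the remaining measure by $1-f$, where $|f|\le\frac12$. The missing atom at $a$ contributes only $O(\lambda)$, so (7) and maximality give
$$b'\langle f,W(a,\cdot)\rangle-2\langle f,Wf\rangle\le C\lambda.$$
Now optimise over multiples of $f$.

(c) For a set $B$ let $d=\max_a\int_BW(a,\cdot)$. Applying (b) to $1_B$ gives $d\le C\sqrt{\lambda\nu(B)d}+C\lambda$. Hence $d\le\frac12C_1\lambda(1+\nu(B))$ for some constant $C_1$. Take $B$ to be the set of heavy partners of $a$.

(d) Let $d=\max_a(W_B\Pi)(a,a)$, so that $|\Pi(x,y)|\le d/(C_2\lambda)$. Applying (b) to $\Pi(a,\cdot)$ gives $d\le C\sqrt{\lambda d}+Cd/C_2$. Take $C_2=2C$. #

In particular, $|\nu|\le n$, $\|r\|\le1$, $\int W(x,\cdot)\le1$ and $0\preceq W\preceq I$. Write $r=r_-+r_+$ and $W=W_-+W_+$, where $+$ denotes the restriction to heavy pairs. Part (c), Cauchy–Schwarz and the Schur test give

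$$\|W_+\|\le C\lambda,\qquad\|r_+\|\le C\sqrt\lambda,\qquad V(x,y)\le C\lambda,\qquad\|W\|_2^2\le C\lambda n. \tag{8}$$

Let $D_f$ denote multiplication by $f$. The kernel of $rD_fr$ is $x^T(Jf)y$, and $r_-D_fr_-=rD_fr-r_+D_fr-r_-D_fr_+$. Hence

$$\|r_-D_fr_-\|_2^2\le C\langle f,(W+\lambda I)f\rangle. \tag{9}$$

Next we add rows at random. In a *phase* $(B,o,T)$, rows arrive for a time $T$ as a Poisson process of rate $1_B\nu$. Each joins the list with weight $o$, while the measure decreases at the rate $\frac o{1+o}1_B\nu$. We always start from the base state and run phases with
$$o\le b/4000,\qquad \sum oT\le\tfrac12,\qquad \sum T\le n^{0.3}.$$
Thus $\mu\ge\nu/2$, $H\preceq2I$, and $\ell\le2$ on $\Omega$.

Call an event *negligible* if its probability is $O(n^{-100})$. The random variables whose means we estimate have $L^2$ norm at most $n^{20}$, so negligible events affect those means by $o(1)$. By Lemma 2(a), the event $\mathcal E$ that some row arrives $1000$ times is negligible. Up to and including the time at which this happens, all loads are at most $b/2$.

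**Lemma 3.** A state that contains the base list and has $\mu\ge\nu/2$ and loads at most $b/2$ satisfies

$$\langle f,\ell-1\rangle\le C\sqrt{u\langle f,Wf\rangle}+Cu\|f\|_\infty,\qquad\|\ell-1\|_2^2\le Cu. \tag{10}$$

At every time during a sequence of phases, $\mathbb E[u1_{\mathcal E^c}]\le CL$.

*Proof:* If $|f|\le\frac14$, adding $f\nu$ to the measure preserves admissibility. So (7) and Lemma 1 give $\langle f,\ell-1\rangle-4\langle f,Wf\rangle\le u$. Optimising over multiples of $f$ gives the first inequality, and $f=\ell-1$ gives the second.

During a phase, the expected rate of change of $\Phi$ is $\int_B(\log(1+z)-z)$, where $z=o(\ell-1)/(1+o)$. By (10) this is at least $-Co^2u$. Apply Gronwall's inequality to the process stopped when $\mathcal E$ occurs. #

We use the isometry, moment and Mecke formulas for Poisson processes [11], and three further facts. Here $\tilde N$ denotes a compensated Poisson process.

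* For a sample of intensity at most $\nu$, the matrix $P=\sum aa^T$ satisfies $\mathbb E\operatorname{tr}e^P\le e^{e-1}n$, by [15, Lemma 3.4]. So $\mathbb E\operatorname{tr}(I+P)^6\le Cn$, and $\|P\|\le C\log n$ outside a negligible event.
* For such a sample and Hilbert space valued $f$, Bernstein's inequality [13] gives $|\int f\,d\tilde N|\le C(\|f\|_2+\|f\|_\infty)\log n$ with probability at least $1-n^{-200}$.
* For predictable real $f$, Kunita's inequality [1, Section 4.4] gives $\mathbb E(\int f\,d\tilde N)^4\le C\,\mathbb E[(\int f^2d\nu\,dt)^2+\int f^4d\nu\,dt]$.

Fix a small absolute constant $\varepsilon>0$, and let

$$G=\{x\in\Omega:\ W^3(x,x)\le n^{\varepsilon-1}\}.$$

**Lemma 4.** We have $\nu(\Omega\setminus G)=o(n)$.

*Proof:* For $s\ge n^\varepsilon$ let $B=\{x: s<nW^3(x,x)\le2s\}$, and take $\Pi$ from Lemma 2(d). For $x\in B$ and $y,z\in\Omega$ put
$$T(x,y,z)=r(x,y)r(y,z)r(z,x).$$
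Define $T_-$ in the same way from $r_-$, and let $Y=(I-\Pi)T_-$, where $\Pi$ acts on $x$. Write $\sigma^2=\|T\|_2^2=\int_BW^3(x,x)$.

We first bound $Y$. Fix $x$ and let $f=\Pi(x,\cdot)$. Then $\|f\|_2,\|f\|_\infty\le C$ and $\|Jf\|_F^2\le C\lambda$. We have
$$(\Pi T_-)(x,y,z)=r_-(y,z)F(y,z),\qquad F=r_-D_fr_- .$$
The norm $\|F\|_2$, the $L^2$ norms of the rows of $F$, and the entries of $F$ are all at most $C\sqrt\lambda$. Indeed, this holds for $rD_fr$, and by (8) and Lemma 2(c) each replacement of $r$ by $r_-$ costs at most $C\sqrt\lambda$. The same three quantities for $(\Pi T_-)(x,\cdot,\cdot)$ are therefore at most $C\lambda$.

For $T_-(x,\cdot,\cdot)$, and so for $Y(x,\cdot,\cdot)$, all three are at most $C\sqrt{s/n}$. Also $\|T-T_-\|_2^2\le3\iint W_+(y,z)V(y,z)\le C\lambda^2n$. Hence $\|Y-T\|_2\le C\lambda\sqrt n$.

Run the phases $(\Omega,o_1,1)$ and $(\Omega,o_2,1)$, using the same two samples for all values of $o_1,o_2$. Then
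$$M=I+\sum_{i=1,2}\Big(o_iP_i-\frac{o_i}{1+o_i}\Sigma\Big).$$
On $B$ put
$$\psi=\frac{\partial^2\ell}{\partial o_1\partial o_2}\Big|_{0}=2\iint T\,d\tilde N_1d\tilde N_2,\qquad\phi=\iint Y\,d\tilde N_1d\tilde N_2 ,$$
and let $\phi=0$ elsewhere. The isometry gives
$$\mathbb E\langle\phi,\psi\rangle\ge2\sigma^2-C\sigma\lambda\sqrt n,\qquad\mathbb E\langle\phi,W\phi\rangle\le C\lambda\sigma^2.$$
Applying Bernstein's inequality to each sample in turn gives $\|\phi\|_\infty\le C\sqrt{s/n}\log^2n$ outside a negligible event.

Outside a negligible event, $\ell(x)$ is also holomorphic and bounded for complex $|o_i|\le c/\log n$. Put $h=n^{-\varepsilon/20}$. Interpolation of a large fixed degree $d$ expresses $\psi$, with uniform error $n^{-2}$, as a combination of the functions $\ell-1$ at the points $(ih,jh)$, $0\le i,j\le d$. The coefficients are $O(h^{-2})$. Applying Lemma 3 to $\pm\phi$ at each of these points gives
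$$\mathbb E\langle\phi,\psi\rangle\le Ch^{-2}\big(\sigma\sqrt{L\lambda}+L\sqrt{s/n}\,\log^2n\big).$$
It follows that $\sigma^2\le n^{\varepsilon/4}\sqrt s$, and so $\nu(B)\le n^{1+\varepsilon/4}s^{-1/2}$. Sum over $s=2^jn^\varepsilon$, $j\ge0$. #

From now on integrals are over $G$ unless stated otherwise, and $\lesssim$ means inequality up to a factor $n^{C_0\varepsilon}$, with $C_0$ a numerical constant. Since $W^4\preceq W^3$,

$$\operatorname{tr}W_G^3\le n^\varepsilon,\qquad\iint V(x,y)^2\le n^\varepsilon. \tag{11}$$

Applying Lemma 2(b) to a truncation of $W(x,\cdot)$ gives, for $x\in G$ and $\theta>0$,

$$\int W(x,y)^2\,1_{W(x,y)\le\theta}\,d\nu(y)\lesssim n^{-3/4}+\lambda\theta. \tag{12}$$

In particular, $\kappa:=\max_{x\in G}\int W_-(x,y)^2d\nu(y)\lesssim n^{-3/4}$.

We also need, for symmetric matrices $U$ with $\|U\|\le C$, the bound

$$\iint(x^TUy)^4\lesssim n^{1/4}+\lambda\|U\|_F^2. \tag{13}$$

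To prove it, write the kernel $(x^TUy)^2$ as $J^*\mathcal UJ$, where $\mathcal U(Q)=UQU$, and take $\Pi$ from Lemma 2(d) with $B=G$. The compression by $\Pi$ has squared Hilbert–Schmidt norm at most
$$C\|W_G\Pi\|_2^2\le C\big(\operatorname{tr}(W_G\Pi)\operatorname{tr}W_G^3\big)^{1/2}\lesssim n^{1/4}.$$
The remainder has Hilbert–Schmidt norm at most $2\|J(I-\Pi)\|\,\|\mathcal UJ\|_2\le C\sqrt\lambda\,\|U\|_F$.

The next lemma produces a kernel whose rows are nearly orthogonal and yet correlate with the squared inner products after one phase.

**Lemma 5.** Let $\omega$ be a sufficiently small constant and $K=24\log(1/\omega)$. Let $H_*$ be the value of $H$ after the phase $(G,2\omega,\frac12)$. This phase can be coupled with a random symmetric kernel $Z\ge-1$ on $G\times G$ such that $\mathbb EZ(x,y)^2\le2$, $\max Z\le C\log n$ outside a negligible event, and

$$\mathbb E\iint\min(Z(x,y),K)\,(x^TH_*y)^2\ge\tfrac12\omega^2n, \tag{14}$$

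$$\mathbb E\operatorname{tr}Z^4\lesssim n^{4-9/7}. \tag{15}$$

*Proof:* For $y\in G$ put $Q_y=\int W_-(y,a)\,aa^Td\nu(a)$. Then $\|Q_y\|_F^2\le n^{\varepsilon-1}$ and $\int Q_y\preceq I$. Split $Q_y=Q_y'+Q_y''$ spectrally, where $Q''_y$ carries the eigenvalues above $n^{-6/7}$. Then $\operatorname{tr}Q_y''\le n^{\varepsilon-1/7}$. Call a pair $(x,y)$ *regular* if
$$V(x,y)\le n^{2\varepsilon-1},\qquad x^TQ_y''x\le n^{3\varepsilon-8/7},\qquad y^TQ_x''y\le n^{3\varepsilon-8/7}.$$
By Markov's inequality, the other pairs have measure at most $3n^{2-2\varepsilon}$. By (11), the integral of $V$ over them is $o(n)$.

Take a Poisson sample of intensity $1_G\nu$ with independent standard Gaussian labels $g_a$. The points with $g_a>0$ serve as the arrivals of the phase. Put
$$v_a=v_a(x,y)=r_-(x,a)r_-(a,y),\qquad\hat V=\sum_av_a^2,\qquad Z=\chi\cdot\Big(\hat V^{-1}\big(\textstyle\sum_ag_av_a\big)^2-1\Big),$$
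where $\chi$ is the indicator of the regular pairs with $\hat V\ge1/(10n)$. Given the sample, each entry with $\chi=1$ is distributed as $\chi^2_1-1$. This proves the elementary bounds on $Z$.

*Proof of (14).* After the phase, $M=I+R$ with $R=R_0+\omega R_1$, where
$$R_0=\omega P-\frac{\omega}{1+2\omega}J1_G,\qquad R_1=\sum_a\operatorname{sgn}(g_a)\,aa^T .$$
Since $-P\preceq R_1\preceq P$, we have $\mathbb E\|R^j\|_F^2\le C\omega^{2j}n$ for $j\le3$. Also $H_*=I-R+R^2-R^3H_*$. So $(x^TH_*y)^2$ differs from
$$q(x,y)=(x^Ty)^2-2(x^Ty)(x^TRy)+(x^TRy)^2+2(x^Ty)(x^TR^2y)$$
by a kernel of expected $L^1$ norm at most $C\omega^3n$.

Given the sample, $q$ has degree two in the signs, so its $L^2$ and $L^1$ norms over the labels are comparable. The $L^2$ norm of $Z-\min(Z,K)$ over the labels is at most $Ce^{-K/8}=C\omega^3$. Hence the left side of (14) is at least $\mathbb E\iint Zq-CK\omega^3n$, with $C$ independent of $\omega$.

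Since $Z$ is even in the labels and has mean zero,
$$\mathbb E_g[Zq]=\frac{4\omega^2}{\pi}\,\frac{\chi}{\hat V}\sum_{a\ne a'}v_av_{a'}\big[v_av_{a'}+2r(x,y)r(x,a)r(a,a')r(a',y)\big].$$
Apart from the factor $4\omega^2/\pi$, the first term contributes at least $\chi\hat V-10n\sum_a v_a^4$. Lemmas 2 and 4 give $\iint W_-\ge0.9n-o(n)$, so $\mathbb E\iint\hat V\ge0.8n$ by Cauchy–Schwarz. Therefore
$$\mathbb E\iint\chi\hat V\ge0.7n-o(n),\qquad n\,\mathbb E\iint\sum_av_a^4\le n^2\kappa^2=o(n).$$
The second term is at most
$$10n(1+\|P\|)\,|r(x,y)|\sum_av_a^2\big(W_-(x,a)+W_-(y,a)\big)$$
in absolute value. Since $\int|r(x,y)|W_-(y,a)\,d\nu(y)\le\sqrt\kappa$, its expected integral is $\lesssim n^2\kappa^{3/2}\lesssim n^{7/8}$. This proves (14) for small $\omega$.

*Proof of (15).* The trace is an integral over cycles $x,y,x',y'$ of a product of four entries of $Z$. For standard Gaussian variables $\xi_i$ with correlations $\rho_{ij}$, Wick's formula gives
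$$\mathbb E\prod_{i=1}^4(\xi_i^2-1)\le20\big(\rho_{12}^2\rho_{34}^2+\rho_{13}^2\rho_{24}^2+\rho_{14}^2\rho_{23}^2\big).$$
In our case the correlation between two edges $e,e'$ is at most $10n|\sum_af(a)|$ in absolute value, where $f(a)=v_a(e)v_a(e')$. Put $[f]=(\int f)^2+\int f^2$. The Poisson moment formula gives
$$\mathbb E\Big[\big(\textstyle\sum_a f(a)\big)^2\big(\sum_a f'(a)\big)^2\Big]\le C[f][f']+C\displaystyle\int f^2f'^2 .$$
Over all cycles, the last term integrates to at most $Cn\kappa^4\lesssim n^{-2}$. It remains to show, for each pairing of the edges, that $[f][f']$ has integral $\lesssim n^{-9/7}$ over the cycles with regular edges.

Suppose that opposite edges are paired. Then $f(a)=f'(a)=r_-(x,a)r_-(y,a)r_-(x',a)r_-(y',a)$. The integral of $(\int f^2)^2$ over cycles is at most $\kappa^2\iint V(a,a')^2\lesssim n^{-3/2}$.

By regularity, $(\int f)^2\le V(x,y)V(x',y')\lesssim n^{-2}$. The integral of $(\int f)^2$ over all of $\Omega^4$ is at most $\|F\|_2^2$, where $F(a,a')=\big(r_-^2(a,a')\big)^2$. By (9), $0\preceq F\preceq C(W+\lambda I)$, and $\operatorname{tr}F\le n$. So $\|F\|_2^2\le C\lambda n$ by (8). Thus $(\int f)^4$ also has integral $\lesssim n^{-3/2}$.

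Suppose that adjacent edges are paired. The required integral is then $\|N\|_2^2$, where $N(x,x')$ is the integral of $[f]$ over those $y$ for which $(x,y)$ and $(x',y)$ are regular, and
$$f(a)=r_-(x,a)r_-(x',a)W_-(y,a).$$
Here $\int f=x^TQ_y'x'+x^TQ_y''x'-\int p(a)W_-(y,a)\,d\nu(a)$, with
$$p=r_+(x,\cdot)r(x',\cdot)+r_-(x,\cdot)r_+(x',\cdot).$$
Consequently $N$ is bounded by a constant times the sum of four nonnegative kernels.

1. The term $\int f^2$ contributes at most $\kappa V(x,x')$, whose squared norm is $\lesssim n^{-3/2}$.
2. The term with $p$ contributes at most $C\lambda\|p\|_1^2\le C\lambda(W_+W+WW_+)(x,x')$, by (8) and Lemma 2(c). Its squared norm is at most $C\lambda^5n\lesssim n^{-3/2}$.
3. The term with $Q''_y$ contributes a kernel with entries $\lesssim n\cdot n^{-16/7}$, by regularity. Its integral is at most $\int\|Q_y\|_F^2\le n^\varepsilon$, so its squared norm is $\lesssim n^{-9/7}$.
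4. The term with $Q'_y$ contributes at most $N'(x,x')=\int(x^TQ_y'x')^2d\nu(y)$. Since $\langle h,N'h\rangle=\int\operatorname{tr}(Q_y'\,Jh)^2\le n^{-6/7}\|Jh\|_F^2$, we have $0\preceq N'\preceq n^{-6/7}W_G$. Also $\operatorname{tr}N'\le\iint V(x,y)^2$. So (11) gives $\|N'\|_2^2\le(\operatorname{tr}N'\operatorname{tr}N'^3)^{1/2}\lesssim n^{-9/7}$.

This proves (15). #

**Theorem 2.** If $n\le k\le n/\delta$ and $m\ge n^{3/2}$, then $\log\Gamma(m,n,k)\ge c\sqrt{n\log n}$.

*Proof:* It suffices to show that $L\ge c\sqrt{n\log n}$. Put $w=n^{-0.26}$ and $\theta=n^{-0.23}$, and run the three phases
$$(G,2\omega,\tfrac12),\qquad(G,w,1/(8w)),\qquad(G,\omega,t_0).$$
The first supplies $Z$ and $\rho=Z^2$. Let $\mathcal Y$ be the list of arrivals in the second. During the third, with time $t\in[0,t_0]$, we let the weights $o_x$ of the members of $\mathcal Y$ react to the new arrivals. The constants $t_0\le1$ and $K'$ will be chosen below, and
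$$\beta^2=\frac{\varepsilon\log n}{2K'n}.$$

A member $x$ of $\mathcal Y$ starts *active* if $\rho(x,x)\le K'n$ and no other member $x'$ has $W(x,x')>\theta$. If the bound $\max Z\le C\log n$ fails, no member is active. A member stays active until $o_x\ge n^\varepsilon w$.

When $a$ arrives, each active weight jumps by
$$d_x(a)=-\beta\,o_xZ(x,a).$$
Between arrivals it moves at the rate $-\int d_x(a)\,d\nu(a)$. Inactive weights stay fixed. Each $o_x$ is then a positive martingale bounded by $2n^\varepsilon w$. Given the first two phases, $\mathbb Eo_x^2\le w^2e^{\beta^2K'n}=w^2n^{\varepsilon/2}$, and so

$$\mathbb E\big[o_x1_{o_x\ge n^\varepsilon w}\big]\le n^{-\varepsilon/2}w. \tag{16}$$

*The rate of change of $\Phi$.* Put $D_a=\sum_xd_x(a)xx^T$. Since $\sum_xo_xxx^T\preceq M$, inequality (7) applies to $D_a$ with $\eta=C\beta\log n$. Also $a^T(M+D_a)^{-1}a\ge\ell(a)+j(a)$, where
$$j(a)=-a^THD_aHa=\beta\sum_{x\text{ active}}o_xZ(x,a)(x^THa)^2,\qquad|j(a)|\le2\eta .$$

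Let $e_x=\ell(x)-1/(1+o_x)$ be the derivative of $\Phi$ with respect to $o_x$. Multiplying each $o_x$ by $1+e_x/4$ would raise $\Phi$ by at least $\frac18\sum o_xe_x^2$. This follows from (7), the convexity of $-\log(1+o)$, and the bound $\sum_{x'}o_{x'}(x^THx')^2\le\ell(x)\le2$. Hence $\sum o_xe_x^2\le8u$ until $\mathcal E$ occurs.

To evaluate a jump of $\Phi$, add first $D_a$ and then $\omega aa^T$ to $M$, and expand each $\log(1+o_x)$ to second order. The terms linear in $d_x(a)$ and in $\ell(a)-1$ cancel against the motion between arrivals. The quadratic terms involving a single member $x$ add up to at least
$$d_x(a)^2\Big[\frac{\frac12-\eta}{(1+o_x)^2}-(\tfrac12+\eta)\ell(x)^2\Big]\ge-C\,d_x(a)^2(\eta+|e_x|),$$
and $\int d_x(a)^2d\nu(a)\le o_x^2\log n$. Using (10) and $\sum o_xe_x^2\le8u$, we find that until $\mathcal E$ occurs the expected rate of change of $\Phi$ is at least

$$\frac{\omega}{1+\omega}\int j\ -\ Cu-C\mathcal R_1-\mathcal R_2, \tag{17}$$

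where
$$\mathcal R_1=n\eta^2+\log^2n\sum_x(\eta o_x^2+o_x^3),\qquad\mathcal R_2=\beta^2\sum_{x\ne x'\text{ active}}o_xo_{x'}(x^THx')^2|\rho(x,x')| .$$
Since $\mathbb E\sum o_x\le n/8$, we have $\mathbb E\mathcal R_1\lesssim nw^2=n^{0.48}$.

*The term $\mathcal R_2$.* Let
$$\Delta=\sum_{x\in\mathcal Y}o_xxx^T-\frac{J1_G}{8(1+w)}$$
be the current net contribution of the second phase to $M$. At $t=0$ we have $\mathbb E\|\Delta\|_F^2\le Cnw$. Afterwards $\Delta$ is a martingale with jumps $D_a$. So (8) and (15) give

$$\mathbb E\|\Delta\|_F^2\lesssim nw+\beta^2\|W\|_2\,\mathbb E\|\rho\|_2\lesssim n^{0.74}. \tag{18}$$

The matrix $\bar H=(M-\Delta)^{-1}$ belongs to the process made of the first and third phases alone, and $\|H-\bar H\|_F\le4\|\Delta\|_F$. Write $\bar\ell(a)=a^T\bar Ha$. In a phase of weight $o$, the jumps of $\bar H$ are $-o\bar Haa^T\bar H/(1+o\bar\ell(a))$. After compensating them, the remaining drift is
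$$\bar H\,(Jf)\,\bar H,\qquad f=\frac{o^2(\bar\ell-1)1_G}{(1+o)(1+o\bar\ell)}.$$
By Lemma 3 this drift has expected squared Frobenius norm at most $CL$. Hence $H=I+Y+U$, where $Y$ is the martingale part of $\bar H$, $\|U\|\le C$ and $\mathbb E\|U\|_F^2\lesssim n^{0.74}$.

On $G$, the kernel $\bar W(x,y)=(x^T\bar Hy)^2$ always satisfies $0\preceq\bar W\preceq4W_G$. Moreover $\bar W^2(a,a)^2\le4\bar W^3(a,a)$, by Cauchy–Schwarz. Kunita's inequality and (11) therefore give
$$\mathbb E\iint(x^TYy)^4\le C\sup\mathbb E\big[\operatorname{tr}\bar W^4+\operatorname{tr}\bar W^3\big]\lesssim1,$$
where the supremum is over time. Combining this with (12) and (13), we obtain

$$\mathbb E\iint(x^THy)^4\,1_{W(x,y)\le\theta}\lesssim n^{1/4}+n\lambda\theta+\lambda n^{0.74}\lesssim n^{0.27}. \tag{19}$$

Now apply the Mecke formula to $\mathcal R_2$. If two points $x,x'$ are added to $\mathcal Y$ and both start active, then $W(x,x')\le\theta$ and no other weight is affected. Adding $o_xxx^T+o_{x'}x'x'^T$ to $M$ divides $x^THx'$ by the factor by which $\det M$ grows, so $|x^THx'|$ does not increase. By Cauchy–Schwarz, (15) and (19),
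$$\mathbb E\mathcal R_2\lesssim\beta^2\,\mathbb E\iint(x^THy)^2\,1_{W(x,y)\le\theta}\,|\rho(x,y)|\lesssim n^{-1+0.135+19/14}\le n^{0.493}.$$
Thus $\mathbb E\mathcal R_1$ and $\mathbb E\mathcal R_2$ are $o(\sqrt n)$ if $\varepsilon$ is small enough.

*The gain.* Put
$$s(x)=\int\min(Z(x,a),K)\,(x^TH_*a)^2d\nu(a),$$
so that $|s(x)|\le4K$. Since $(x^THa)^2\ge0$, replacing $Z$ by $\min(Z,K)$ can only decrease $j$. Hence
$$\beta^{-1}\int j\ \ge\sum_{x\text{ active}}o_xs(x)-4K\sum_xo_x|(H-H_*)x| .$$

The set where $\rho(x,x)>K'n$ has expected measure at most $2n/K'$. By Lemma 2(c), a given member of $\mathcal Y$ has a partner with $W>\theta$ with probability at most $C\lambda/(\theta w)=o(1)$. By (14) and (16), the first sum therefore has mean at least
$$\tfrac18\big(\tfrac12\omega^2-8K/K'\big)n-o(n).$$

For the second sum, (18) and the isometry give $\mathbb E\|H-H_*\|_F^2\le Ct_0n+o(n)$. Since $\sum o_xxx^T\preceq I+\Delta$,
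$$\sum_xo_x|(H-H_*)x|^2\le C\big(\|H-H_*\|_F^2+\|\Delta\|_F^2\big).$$
By Cauchy–Schwarz, the second sum has mean at most $C\sqrt{t_0}\,n+o(n)$. Choosing $K'$ large and $t_0$ small gives $\mathbb E\int j\ge c\beta n$ for all $t\le t_0$.

Finally, integrate (17) for the process $e^{-Ct}u$, stopped when $\mathcal E$ occurs. By Lemmas 1 and 3,
$$0\le CL+o(\sqrt n)-c\beta n .$$
Since $\beta n\ge c\sqrt{n\log n}$, the theorem follows. #

Theorems 1 and 2 give (2). They also apply to designs in which experiments may be repeated.

**Corollary 1.** Let $\pi$ be a finitely supported probability measure on $\mathbf R^n$, and let $n\le k\le n/\delta$. There are points $x_1,\dots,x_k$ of its support, not necessarily distinct, with

$$\det\sum_ix_ix_i^T\ \ge\ e^{c\sqrt{n\log n}}\,(k)_n\det\int xx^Td\pi .$$

For $k\ge(1+\delta)n$ this is best possible apart from the value of $c$. In particular, if unit vectors $z_i$ and positive numbers $c_i$ satisfy $\sum c_iz_iz_i^T=I$, then some $n$ of the vectors satisfy

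$$\det(z_{i_1},\dots,z_{i_n})^2\ \ge\ e^{c\sqrt{n\log n}}\,\frac{n!}{n^n}. \tag{20}$$

*Proof:* Draw $m=\lceil n^{3/2}\rceil$ independent rows from $\pi$. By Cauchy–Binet, $\mathbb E\det\mathbf X^T\mathbf X=(m)_n\det\int xx^Td\pi$. Apply Theorem 2 to an outcome that attains at least this mean. For sharpness, take $\pi$ uniform on the rows of $\mathbf X_0$ in the proof of Theorem 1. For (20), take $k=n$ and $\pi(z_i)=c_i/n$. #

## 3. Discussion

To compare (1) with the best possible bound, take roots of order $2n$, which gives the geometric mean of the singular values of $\mathbf A$. In the range of (2), the guarantee of [8] for this mean can be raised by a factor $1+c\sqrt{(\log n)/n}$ and cannot be raised by a factor $1+C\sqrt{(\log n)/n}$. Greedy deletion therefore attains the correct leading term, and (2) gives the exact order of the correction. For square selections, (20) replaces the bounded factor of [6, 12] by one that grows faster than every power of $n$.

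Some restrictions on $m$ and $k$ are needed in Theorem 2. If $m=O(n)$ and $k\ge(1+\delta)n$, the proof of Theorem 1, with no repeated rows and $t=\lceil\sqrt n\rceil$, gives $\log\Gamma=O(\sqrt n)$. The factor $\sqrt{\log n}$ is thus a benefit of having many candidates. For large $k$, stacking copies of the identity gives $\Gamma\le k^n/(k)_n$, which is bounded when $k\ge n^2$.

We have not determined the order of $\log\Gamma$ for $m<n^{3/2}$. For $k=n$, Theorems 1 and 2 leave a gap of a factor $\sqrt{\log n}$. Finally, the base state is defined by a maximisation over subsets, so Theorem 2 is an existence result and, unlike (1), does not come with an efficient algorithm.
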